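\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsfonts,amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\opt}{{\rm opt}}
\newcommand{\nei}{{\mathcal{N}_i}}
\newcommand{\poa}{{\rm PoA}}
\newcommand{\eff}{{\rm eff}}
\newcommand{\lab}{{\rm lab}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Hv}{\mathcal{H}_{\rm v}}
\newcommand{\Hc}{\mathcal{H}_{\rm c}}
\newcommand{\Hm}{\mathcal{H}_{\rm mc}}

\title{Valid Utility Games under Independent Link Failures:\\ A Price of Anarchy Trichotomy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When all agents observe one another, every Nash equilibrium of a valid utility game attains half of the optimal welfare. If a constant fraction of the observation links is lost at random, the worst-case guarantee on the surviving graph vanishes as the number of agents $n$ grows. That worst case, however, is a game tailored to the failures. We study games that are fixed first: links then fail independently and permanently, and the worst equilibrium is selected last. For a fixed failure probability $q\in(0,1)$ and a fixed bound $m\ge3$ on the number of actions per agent, we determine the order of the guaranteed expected efficiency of pure and of mixed Nash equilibria. It is $\Theta(\log n/n)$ for valid utilities, $\Theta(1/\log n)$ for consistent valid utilities, and $\Theta(1)$ for marginal contribution utilities. The last guarantee is $\Omega((1-q)/\log m)$ for every monotone submodular welfare and every $n$, and it approaches $1/2$ as $q\to0$ with $m$ fixed. Its order in $m$ is optimal among consistent valid utilities. It does not extend to correlated equilibria, for which marginal contribution gives $\Theta(1/\log n)$.
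\end{abstract}

\section{Introduction}

One way to control a multiagent system is to give each agent a utility function and let the agents settle into an equilibrium \cite{MS}. For submodular objectives, this approach rests on Vetta's theorem: if the utilities are \emph{valid}, every Nash equilibrium attains at least $1/2$ of the optimal welfare \cite{Vetta}. The theorem is useful because the constant does not depend on the number of agents $n$. Yet it requires all $n(n-1)$ observation links to work, which is least plausible in the largest systems.

Grimsman, Brown, and Marden \cite{GBM} studied what remains when the agents observe one another along a directed graph $G$. They showed that valid utilities guarantee $1/(1+\tau(G))$, where $\tau(G)$ counts the groups of identically informed agents. They then introduced \emph{consistent} utilities, which guarantee $1/(1+\alpha^*(\bar G))$, where $\alpha^*(\bar G)$ is the fractional independence number of the graph of two-way links. They also showed that no utility design guarantees more than $1/\alpha(G)$, where $\alpha(G)$ is the independence number, even with two actions per agent. Related bounds concern the greedy algorithm on acyclic graphs \cite{GS,GAHM} and games with compromised agents \cite{GSMB}. For separable resource allocation games, Singh and Brown \cite{SB} compute the optimal pure price of anarchy on any given network by linear programming.

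These results are discouraging for a large system that loses even one percent of its links at random. With high probability the surviving graph has $\tau=n$, $\alpha^*(\bar G)=\Omega(n/\log n)$, and $\alpha=\Theta(\log n)$. Every worst-case guarantee therefore tends to zero. The games responsible, however, are built with knowledge of which links are missing, whereas the objective and action sets of a real system are usually settled before its links fail. This leaves two questions:
\begin{enumerate}
\item If the game is fixed before the failures occur, can any utility design keep a guarantee that is independent of $n$?
\item Is validity, or consistency, enough for this?
\end{enumerate}

Several works look beyond the worst case in other ways. Seaton and Brown \cite{Seaton} show that the worst instances of single-selection coverage games are fragile. Collins, Hill, and Brown \cite{CHB} fix such a game and design a minimal network for it. Vendrell and Kia \cite{VK} study the sequential greedy algorithm when messages are lost at random. Equilibria pose a difficulty that a sequential algorithm does not. The actions to which an agent responds may themselves depend on every link in the network, so what the agent sees is not a random sample of a fixed profile.

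Theorem~\ref{thm:mc} answers the first question positively, for independent failures and bounded action sets. If each link fails with probability $q<1$ and each agent has at most $m$ actions, then under marginal contribution utilities the worst mixed Nash equilibrium has expected efficiency $\Omega((1-q)/\log m)$. The theorem allows a different failure probability on every link. For fixed $m$, it recovers the guarantees $1/2$ and $1/(1+\alpha^*(\bar G))$ as failures become rare, uniformly in $n$.

Theorems~\ref{thm:cons} and \ref{thm:valid} answer the second question negatively, with matching upper and lower bounds. For fixed $q\in(0,1)$ and $m\ge3$, the results for pure and for mixed Nash equilibria are as follows.
\begin{center}
\begin{tabular}{l|c|c}
Utilities & Guarantee of \cite{GBM} & Game fixed first\\ \hline
valid & $1/(n+1)$ & $\Theta(\log n/n)$\\
consistent valid & $O(\log n/n)$ & $\Theta(1/\log n)$\\
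marginal contr. & $O(\log n/n)$ & $\Theta(1)$
\end{tabular}
\end{center}
The middle column evaluates the bounds of \cite{GBM} on a typical surviving graph. Consistency is thus worth much more than those bounds suggest, but it does not remove the dependence on $n$.

Finally, we give two limits on Theorem~\ref{thm:mc}. Proposition~\ref{prop:m} shows that no consistent valid utilities avoid the factor $\log m$. Proposition~\ref{prop:ce} shows that, for fixed $q\in(0,1)$ and $m\ge3$, the guarantee for correlated equilibria is $\Theta(1/\log n)$. Smoothness bounds always extend to correlated equilibria \cite{Rough}, so Theorem~\ref{thm:mc} cannot be obtained by applying that standard technique to the realized game.

\section{Model}\label{sec:model}

Write $[t]=\{1,\dots,t\}$. There is a set of agents $N=[n]$ and a finite ground set $S$. Agent $i$ chooses an action $x_i$ from $X_i\subseteq2^S$, where $1\le|X_i|\le m$ and $m\ge2$. The welfare $f:2^S\to\mathbb{R}$ is submodular and nondecreasing, with $f(\emptyset)=0$. For a profile $x$ and $A\subseteq N$, we write $x_A$ both for the actions of the agents in $A$ and for their union. The marginal value $\Delta(a|B)=f(a\cup B)-f(B)$ is nonnegative and nonincreasing in $B$. An optimal profile is denoted $x^\opt$, and we assume $f(x^\opt)>0$.

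As in \cite{GBM}, an agent treats those it does not observe as absent. Its utility when it observes $A\subseteq N\setminus\{i\}$ is $U_i(x_i,x_A)$.

\begin{definition}[\cite{Vetta,GBM}]
The utilities are \emph{valid} if, for all profiles $x$ and sets $A$,
\begin{align}
U_i(x_i,x_A)&\ge\Delta(x_i|x_A)\quad\text{for } i\notin A,\label{eq:v1}\\
\textstyle\sum_{i\in A}U_i(x_i,x_{A\setminus\{i\}})&\le f(x_A).\label{eq:v2}
\end{align}
They are \emph{consistent} if $U_i(x_i,x_A)$ is nonincreasing in $A$.
\end{definition}

The \emph{marginal contribution} utilities $U_i(x_i,x_A)=\Delta(x_i|x_A)$ have both properties. A game is a tuple $H=(f,\{X_i\},\{U_i\})$. For given $n$ and $m$, let $\Hv\supseteq\Hc\supseteq\Hm$ be the games with valid, consistent valid, and marginal contribution utilities.

\subsection{Random Graph Constraints}

A directed graph $G$ specifies the set $\nei\subseteq N\setminus\{i\}$ that agent $i$ observes, and the agent's payoff is $U_i(x_i,x_\nei)$. A distribution $\sigma$ on profiles is a \emph{coarse correlated equilibrium} (cce) if no agent gains in expectation by switching to a fixed action. It is a \emph{correlated equilibrium} (ce) if this remains true conditional on the agent's own action. It is a \emph{mixed} Nash equilibrium if it is also a product distribution, and a \emph{pure} one if it is a point mass. For each of these concepts $\star$, let
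\[
\eff^\star(H,G)=\inf_\sigma\ \E_{x\sim\sigma}f(x)/f(x^\opt),
\]
where $\sigma$ ranges over the equilibria of that kind. If there is no pure equilibrium, we set $\eff^{\rm pure}=1$. The other three kinds always exist.

Given a matrix $Q=(q_{ij})$ of failure probabilities, draw $G$ by omitting $j$ from $\nei$ with probability $q_{ij}$, independently for all ordered pairs $i\ne j$. The graph is drawn once, and the game is played on it. The price of anarchy of a class $\mathcal{H}$ is
\begin{equation}\label{eq:poa}
\poa^\star(\mathcal{H},Q)=\inf_{H\in\mathcal{H}}\ \E_G\,\eff^\star(H,G).
\end{equation}
When all entries equal $q$, we write $\poa^\star(\mathcal{H},q)$. Note that $\poa^{\rm pure}\ge\poa^{\rm mix}\ge\poa^{\rm ce}\ge\poa^{\rm cce}$. A matrix of zeros and ones gives the deterministic model of \cite{GBM}.

\subsection{Shares of the Optimum}

When proving guarantees, we scale so that $f(x^\opt)=1$ and put
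\[
w_i=\Delta(x_i^\opt|x^\opt_{[i-1]}),\qquad z_i(x)=\Delta(x_i^\opt|x^\opt_{[i-1]}\cup x_N).
\]
Telescoping, submodularity, and \eqref{eq:v1} give
\begin{gather}
\textstyle\sum_iw_i=1,\qquad\sum_iz_i(x)\ge1-f(x),\label{eq:shares}\\
0\le z_i(x)\le\min\{w_i,\,U_i(x_i^\opt,x_A)\}\quad\text{for }A\not\ni i.\label{eq:z}
\end{gather}
We use only \eqref{eq:shares} and \eqref{eq:z}, which survive a renumbering of the agents. We therefore assume $w_1\ge\dots\ge w_n$. This order depends on the game and not on $G$. For any coarse correlated equilibrium $\sigma$, deviations to $x_i^\opt$ give
\begin{equation}\label{eq:cce}
1-\E_\sigma f(x)\le\E_\sigma\textstyle\sum_iU_i(x_i,x_\nei).
\end{equation}

\section{The Price of Anarchy for Marginal Contribution Utilities}\label{sec:mc}

The guarantee is expressed through a fractional cover in which unreliable groups cost more. For real $K\ge1$ and nonempty $C\subseteq N$, let
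\[
r_K(C)=1-\max_{i\ne j\in C}q_{ij}^{1/K},
\]
with $r_K(C)=1$ for singletons. Define
\begin{equation}\label{eq:alpha}
\alpha_K^*(Q)=\min_{y\ge0}\Big\{\sum_C\frac{y_C}{r_K(C)}:\ \sum_{C\ni i}y_C\ge1\ \ \forall i\Big\},
\end{equation}
where $C$ ranges over the sets with $r_K(C)>0$. Always $\alpha_K^*(Q)\ge1$.

For example, suppose that each edge of a graph $G_0$ fails with probability at most $q\in(0,1)$. Let $\bar G_0$ be its graph of two-way edges. By linear programming duality, $\alpha^*(\bar G_0)$ is the least weight of a fractional cover of $N$ by cliques of $\bar G_0$. Using this cover in \eqref{eq:alpha}, together with $1/(1-e^{-u})\le1+1/u$, gives
\begin{equation}\label{eq:base}
\alpha_K^*(Q)\le\frac{\alpha^*(\bar G_0)}{1-q^{1/K}}\le\alpha^*(\bar G_0)\Big(1+\frac{K}{\ln(1/q)}\Big).
\end{equation}

\begin{theorem}\label{thm:mc}
Let $n$, $m\ge2$, and $Q$ be arbitrary. For every $K\ge1$, with $\lambda=\ln(2m)/K$,
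\begin{equation}\label{eq:pure}
\poa^{\rm pure}(\Hm,Q)\ge\frac{1}{1+\lambda+e^\lambda\alpha_K^*(Q)}.
\end{equation}
For $K=4\ln(2m)$,
\begin{equation}\label{eq:mixed}
\poa^{\rm mix}(\Hm,Q)\ge\frac{1}{11\,\alpha_K^*(Q)}.
\end{equation}
\end{theorem}

The agents need not know $Q$ or react to the failures in any special way. The following consequences are proved in Appendix~\ref{app:cor}.

\begin{corollary}\label{cor:main}
Suppose that each edge of a graph $G_0$ fails with probability at most $q\in(0,1)$.
\begin{enumerate}
\item For every $n$,
\[
\poa^{\rm mix}(\Hm,Q)\ge\frac{1}{11\,\alpha^*(\bar G_0)\big(1+\frac{4\ln(2m)}{\ln(1/q)}\big)}.
\]
\item For every $m$ and $\varepsilon>0$ there is $q_0>0$, independent of $n$ and $G_0$, such that $q\le q_0$ implies
\[
\poa^{\rm mix}(\Hm,Q)\ge\frac{1-\varepsilon}{1+\alpha^*(\bar G_0)}.
\]
\item Suppose that an attacker sees the game and the failures, and then deletes up to $d$ further incoming links of every agent. The bound in 1) still holds with $2^dm$ in place of $m$ and $(1+q)/2$ in place of $q$.
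\item Let $H\in\Hm$ have no action worth more than $\rho f(x^\opt)$. With probability at least $1-2^{-1/\rho}$, the value $\eff^{\rm mix}(H,G)$ is at least the bound in 1) with $2m$ in place of $m$.
\end{enumerate}
\end{corollary}

For the complete graph, $\alpha^*(\bar G_0)=1$. With bounded action sets, a system of any size may thus lose any fixed fraction $q<1$ of its links at random and keep a constant guarantee.

We outline the proof before giving it. An equilibrium is poor only if many agents overestimate their contributions. We compare what an agent perceives with what it would expect to perceive on a sparser auxiliary network. Lemma~\ref{lem:hyper} shows that large overestimates are rare enough to permit a union bound over profiles. A union bound over all $m^n$ profiles would still be too costly, because a few agents may hold most of the optimum. We therefore let each agent ignore those with smaller shares $w_j$, so that the first $t$ agents face only $m^t$ profiles (Lemma~\ref{lem:uniform}). Mixed equilibria need a further step, since an expected utility may come from rare outcomes.

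Throughout, $Z_t$ is a random subset of $N$ that contains each agent independently with probability $t$. The set $R_i\subseteq N\setminus\{i\}$ omits each $j$ independently with probability $q_{ij}^{1/K}$. These auxiliary sets are independent of everything else.

The first lemma is a form of a classical inequality from reliability theory \cite{BS}. We include its short proof.

\begin{lemma}\label{lem:hyper}
Let $K\ge1$. Let $Y$ and $Y'$ be random vectors, each with independent coordinates that take values in finite sets containing a symbol $\bot$. Suppose that one of the following holds:
\begin{enumerate}
\item each coordinate has two possible values, and $\Pr(Y_j'=\bot)=\Pr(Y_j=\bot)^{1/K}$;
\item each $Y_j'$ is a copy of $Y_j$ with probability $1/K$, and is $\bot$ otherwise.
\end{enumerate}
If $g\ge0$ does not decrease when a coordinate is replaced by $\bot$, then $\E[g(Y)^K]\le(\E\,g(Y'))^K$.
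\end{lemma}

\begin{proof}
First take one coordinate, and let $a=g(\bot)$. In case 1), let $b\le a$ be the other value of $g$. Minkowski's inequality gives
\[
\|g(Y)\|_K\le b+(a-b)\Pr(Y=\bot)^{1/K}=\E\,g(Y').
\]
In case 2), the bound $g\le a$ and the weighted AM--GM inequality give
\begin{align*}
\|g(Y)\|_K&\le a^{1-1/K}(\E\,g(Y))^{1/K}\\
&\le(1-\tfrac1K)a+\tfrac1K\E\,g(Y)=\E\,g(Y').
\end{align*}
In general, apply this to the first coordinate with the others fixed. This yields $\E[g(Y)^K]\le\E[\tilde g(Y_2,Y_3,\dots)^K]$, where $\tilde g=\E\,g(Y_1',\cdot)$. The function $\tilde g$ has the same monotonicity, so induction finishes the proof.
\end{proof}

The next lemma holds for all profiles at once, and hence for a profile selected after $G$ is drawn. Its proof uses the standard exponential-moment bound on an expected maximum \cite{BLM}.

\begin{lemma}\label{lem:uniform}
Let $K\ge1$ and $c\in\{1,2\}$. For each $i$ and $x$, let $g_i(x,\cdot)$ be a nonnegative, nonincreasing function on the subsets of $N\setminus\{i\}$ that depends on $x$ only through the $x_j$ with $j\le ci$. Put $\phi_i(x)=\E\,g_i(x,R_i)$. Then there is $\Xi=\Xi(G)\ge0$ with $\E\,\Xi\le\ln(2m^c)$ such that, almost surely, for all $x$ and all $\lambda\ge0$,
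\begin{equation}\label{eq:uniform}
(1+\lambda)\sum_i\min\{w_i,g_i(x,\nei)\}\le e^\lambda\sum_i\phi_i(x)+\frac{\Xi}{K}.
\end{equation}
\end{lemma}

\begin{proof}
Case 1) of Lemma~\ref{lem:hyper} gives $\E[g_i(x,\nei)^K]\le\phi_i(x)^K$. In particular, $g_i(x,\nei)=0$ almost surely if $\phi_i(x)=0$. With $0/0=0$, define
\[
\xi_i(x)=\ln\big(1+(g_i(x,\nei)/\phi_i(x))^K\big).
\]
For fixed $x$, these variables are nonnegative and independent, and $\E\,e^{\xi_i(x)}\le2$.

Let $w\ge0$ and $z=\min\{w,g_i(x,\nei)\}$. If $z>0$, apply $1+u\le e^u$ with $u=\lambda+\ln(\phi_i(x)/z)$ to get
\[
(1+\lambda)z\le e^\lambda\phi_i(x)+z\ln(z/\phi_i(x)).
\]
Since $\ln(z/\phi_i(x))\le\xi_i(x)/K$ and $z\le w$,
\begin{equation}\label{eq:point}
(1+\lambda)\min\{w,g_i(x,\nei)\}\le e^\lambda\phi_i(x)+w\,\xi_i(x)/K.
\end{equation}
This also holds if $z=0$. Summing with $w=w_i$ proves \eqref{eq:uniform} for $\Xi=\max_x\sum_iw_i\xi_i(x)$.

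It remains to bound $\E\,\Xi$. Let $\Xi_t=\max_x\sum_{i\le t}\xi_i(x)$. This maximum is over at most $m^{ct}$ distinct random variables, so Jensen's inequality gives
\[
\E\,\Xi_t\le\ln\E\,e^{\Xi_t}\le\ln(m^{ct}2^t)=t\ln(2m^c).
\]
Set $w_{n+1}=0$. Since the $w_i$ are nonincreasing, summation by parts gives
\begin{equation}\label{eq:abel}
\Xi\le\textstyle\sum_t(w_t-w_{t+1})\,\Xi_t.
\end{equation}
Finally, $\sum_tt(w_t-w_{t+1})=\sum_iw_i=1$.
\end{proof}

We state the equilibrium argument in a form that also serves Section~\ref{sec:cons}.

\begin{lemma}\label{lem:core}
Let $H\in\Hv$, $c\in\{1,2\}$, and $s\ge1$. Suppose that functions $v_i(x,A)$, for $A\subseteq N\setminus\{i\}$, satisfy the following:
\begin{enumerate}
\item $v_i(x,A)\ge U_i(x_i,x_A)$, and $v_i(x,A)$ is nonincreasing in $A$;
\item $v_i(x,A)$ depends on $x$ only through $x_i$ and the $x_j$ with $j\in A$ and $j\le ci$;
\item $\sum_{i\in A}v_i(x,A\setminus\{i\})\le sf(x)$ for all $A\subseteq N$.
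\end{enumerate}
Then for $K\ge1$ and $\lambda=\ln(2m^c)/K$,
\[
\E\,\eff^{\rm pure}(H,G)\ge1/(1+\lambda+e^\lambda s\,\alpha_K^*(Q)).
\]
For $K=4\ln(2m^c)$,
\[
\E\,\eff^{\rm mix}(H,G)\ge1/(11\,s\,\alpha_K^*(Q)).
\]
\end{lemma}

\begin{proof}
Write $\Gamma=s\,\alpha_K^*(Q)\ge1$.

\emph{Step 1: a fixed profile.} We claim that for all $x$ and $t\in(0,1]$,
\begin{equation}\label{eq:fixed}
\textstyle\sum_i\E\,v_i(x,R_i\cap Z_t)\le\Gamma f(x)/t.
\end{equation}
Take a set $C$ with $r=r_K(C)>0$, and let $D=C\cap Z_{rt}$. For $i\in C$, the set $R_i\cap Z_t$ contains each member of $C\setminus\{i\}$ independently with probability at least $rt$. Also, the event $i\in D$ is independent of $D\setminus\{i\}$. Hence
\begin{align*}
\sum_{i\in C}\E\,v_i(x,R_i\cap Z_t)&\le\sum_{i\in C}\E\,v_i(x,D\setminus\{i\})\\
&=\frac1{rt}\,\E\sum_{i\in D}v_i(x,D\setminus\{i\})\le\frac{sf(x)}{rt}.
\end{align*}
Multiplying by the optimal $y_C$ in \eqref{eq:alpha} and summing over $C$ proves \eqref{eq:fixed}. This use of a fractional cover follows \cite{GAHM,GBM}.

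\emph{Step 2: pure equilibria.} If $x$ is a pure equilibrium on $G$, then
\[
z_i(x)\le U_i(x_i^\opt,x_\nei)\le U_i(x_i,x_\nei)\le v_i(x,\nei).
\]
Also $z_i(x)\le w_i$. Apply Lemma~\ref{lem:uniform} with $g_i=v_i$, and use \eqref{eq:shares} and \eqref{eq:fixed} with $t=1$. This gives $(1+\lambda)(1-f(x))\le e^\lambda\Gamma f(x)+\Xi/K$. Therefore
\begin{equation}\label{eq:pureG}
\eff^{\rm pure}(H,G)\ge\frac{1+\lambda-\Xi/K}{1+\lambda+e^\lambda\Gamma}.
\end{equation}
The right side is at most $1$, so \eqref{eq:pureG} also holds when there is no pure equilibrium. Since $\E\,\Xi/K\le\lambda$, the first claim follows.

\emph{Step 3: mixed equilibria.} We now apply Lemma~\ref{lem:uniform} to
\[
g_i(x,A)=\int_0^12t\;\E\,v_i(x,A\cap Z_t)\,dt.
\]
By \eqref{eq:fixed}, $\sum_i\phi_i(x)\le2\Gamma f(x)$. Fix $G$ and a mixed equilibrium $\sigma$. Put $\bar z_i=\E_\sigma z_i(x)\le w_i$ and $c_0=e^{-2/e}$. We claim that
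\begin{equation}\label{eq:flat}
\E_\sigma\min\{w_i,g_i(x,\nei)\}\ge c_0\bar z_i.
\end{equation}

We may assume $\bar z_i>0$. Condition on $x_i$ being a given action in the support of $\sigma_i$, which leaves the other actions independent. This action is a best response, so $\mu:=\E\,v_i(x,\nei)\ge\bar z_i$. For $u\ge0$, let
\begin{align*}
\delta_u&=\textstyle\Pr_x\big(v_i(x,\nei)>u\big),\\
h_u(x,t)&=\textstyle\Pr_{Z_t}\big(v_i(x,\nei\cap Z_t)>u\big).
\end{align*}
Then $\int_0^\infty\delta_u\,du=\mu$, and $h_u(x,t)$ is nonincreasing in $t$. Restricting the inner integral below to $t\le\sqrt{\delta_u}$ gives
\begin{align*}
g_i(x,\nei)&=\int_0^\infty\!\!\int_0^12t\,h_u(x,t)\,dt\,du\\
&\ge\int_0^\infty\delta_u\,h_u(x,\sqrt{\delta_u})\,du=:\mu\,W(x),
\end{align*}
where $0\le W(x)\le1$. Hence $\min\{w_i,g_i(x,\nei)\}\ge\bar z_iW(x)$.

If $\delta_u>0$, apply case 2) of Lemma~\ref{lem:hyper} with exponent $1/\sqrt{\delta_u}$ to the indicator of $v_i>u$. Here the coordinates are the actions of the agents in $\nei$, and $\bot$ means unobserved. We obtain
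\[
\E_x\,h_u(x,\sqrt{\delta_u})\ge\delta_u^{\sqrt{\delta_u}}\ge c_0,
\]
because $2t\ln t\ge-2/e$ for $t>0$. Thus $\E\,W\ge c_0$, and averaging over $x_i$ proves \eqref{eq:flat}.

Let $F=\E_\sigma f(x)$. Average \eqref{eq:uniform} with $\lambda=0$ over $\sigma$, and use \eqref{eq:flat} and \eqref{eq:shares}. This gives $c_0(1-F)\le2\Gamma F+\Xi/K$, so
\begin{equation}\label{eq:mixG}
\eff^{\rm mix}(H,G)\ge\frac{c_0-\Xi/K}{c_0+2\Gamma}.
\end{equation}
Since $\E\,\Xi/K\le1/4$ and $0.479<c_0<0.48$, the expectation of the right side is at least $0.229/(2.48\,\Gamma)>1/(11\,\Gamma)$.
\end{proof}

\emph{Proof of Theorem~\ref{thm:mc}:}
Take $v_i(x,A)=\Delta(x_i|x_{A\cap[i-1]})$. Condition 1) of Lemma~\ref{lem:core} holds by submodularity, and condition 2) holds with $c=1$. The sum in condition 3) telescopes to $f(x_A)\le f(x)$, so $s=1$. \hfill$\blacksquare$

\section{Consistent Valid Utility Games}\label{sec:cons}

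The proof above uses two properties of marginal contribution: it is consistent, and it telescopes along any order of the agents. This section determines what consistency gives alone.

\begin{theorem}\label{thm:cons}
For all $n$, $m\ge2$, and $Q$, with $K=4\ln(2m^2)$,
\begin{equation}\label{eq:cons}
\poa^{\rm mix}(\Hc,Q)\ge\frac{1}{11\,(1+\log_2n)\,\alpha_K^*(Q)}.
\end{equation}
For fixed $q\in(0,1)$ and $m\ge3$, both $\poa^{\rm pure}(\Hc,q)$ and $\poa^{\rm mix}(\Hc,q)$ are $\Theta(1/\log n)$.
\end{theorem}

The example for the upper bound has $\Theta(\log n)$ levels of agents. The levels grow geometrically in size, and their private resources have equal total value. The agents of each level use their actions to encode the failures in the smaller levels. A consistent rule for sharing one common resource reads this code, and it can then lure all levels away from their private resources at once.

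\begin{proof}
Partition $N$ into the blocks $\{i:2^\ell\le i<2^{\ell+1}\}$, of which there are at most $1+\log_2n$. Let $B(i)\subseteq[2i]$ be the block containing $i$, and take $v_i(x,A)=U_i(x_i,x_{A\cap B(i)})$. Condition 1) of Lemma~\ref{lem:core} holds by consistency, and condition 2) holds with $c=2$. Applying \eqref{eq:v2} within each block gives condition 3) with $s=1+\log_2n$. This proves \eqref{eq:cons}. With \eqref{eq:base}, it gives $\poa^{\rm mix}(\Hc,q)=\Omega(1/\log n)$. Appendix~\ref{app:cons} proves $\poa^{\rm pure}(\Hc,q)=O(1/\log n)$.
\end{proof}

\section{General Valid Utility Games}

Without consistency, fixing the game in advance is of little help.

\begin{theorem}\label{thm:valid}
For fixed $q\in(0,1)$ and $m\ge2$, and for each of the four equilibrium concepts,
\[
\poa^\star(\Hv,q)=\Theta(\log n/n).
\]
\end{theorem}

The reason is that observing an agent may now raise one's utility. Agents who contribute nothing to the welfare can then steer all the others to the same resource.

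\begin{proof}
Let $p=1-q$. We first bound $\poa^{\rm cce}$ from below. Fix $x$ and put $Y_i(x)=U_i(x_i,x_\nei)/f(x)$, with $0/0=0$. By validity, these independent variables lie in $[0,1]$. Since $\nei$ is distributed as $Z_p\setminus\{i\}$,
\[
p\sum_i\E\,U_i(x_i,x_\nei)=\E\sum_{i\in Z_p}U_i(x_i,x_{Z_p\setminus\{i\}})\le f(x).
\]
Thus $\sum_i\E\,Y_i(x)\le1/p$. For $\theta=\ln(1+pn)$, convexity gives $e^{\theta Y_i}\le1+pnY_i$, and so $\E\exp(\theta\sum_iY_i(x))\le e^n$. Hence $T=\max_x\sum_iY_i(x)$ satisfies $\E\,T\le n\ln(em)/\theta$. By \eqref{eq:cce}, $\eff^{\rm cce}\ge1/(1+T)$. Jensen's inequality now gives
\[
\poa^{\rm cce}(\Hv,q)\ge\Big(1+\frac{n\ln(em)}{\ln(1+pn)}\Big)^{-1}.
\]

Next we bound $\poa^{\rm pure}$ from above. In this and all later examples, each element of $S$ has a value, and $f$ is the total value of the elements covered. Let $k=2^b$, with $b$ the largest integer such that $k(1+2b)\le n$. Then $k=\Theta(n/\log n)$.

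There are $k$ \emph{leaders}, named by the vectors in $\{0,1\}^b$. Leader $i$ chooses the common element $s_0$ or a private element $s_i$, each of value $1$. There are also $b$ groups of $2k$ \emph{helpers}. Each helper chooses one of two worthless elements, labeled $0$ and $1$. Any remaining agent has one worthless action.

All agents other than leaders have utility $0$. A leader choosing $s_i$ has utility $1$. A leader $i$ choosing $s_0$ computes, for each group, the parity of the labels that it observes. Its utility is $1$ if this vector of parities equals $i$, or if it observes no other leader on $s_0$. Otherwise its utility is $0$.

Condition \eqref{eq:v1} is immediate. For \eqref{eq:v2}, suppose that at least two leaders in $A$ choose $s_0$. They compute the same parities from $x_A$, so at most one of them is paid. The game is therefore valid.

For each group, the links from helpers to leaders form a random $k\times2k$ matrix over $\mathbb{F}_2$. A subspace of dimension $r<k$ is parametrized by $r$ of the coordinates, so a random row lies in it with probability at most $\max(p,q)^k$ (an argument from \cite{Odlyzko}). Hence all $b$ matrices have full row rank, except with probability at most $bk\max(p,q)^k=o(1/k)$.

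In that case the helpers' labels can be chosen so that every leader computes its own name. With all leaders on $s_0$, each receives its highest possible utility. This is a pure equilibrium of welfare $1$, while the optimum is $k$.
\end{proof}

\section{Bounds on Further Improvement}

We close with two limits on Theorem~\ref{thm:mc}. The first concerns the number of actions.

\begin{prop}\label{prop:m}
Fix $q,\varepsilon\in(0,1)$. For all large $m$ and all $n\ge m\ln m/\ln(1/q)$, there are a welfare function and action sets of size at most $m$ such that, for any consistent valid utilities, even ones chosen after $G$ is drawn with failure probability $q$,
\[
\E\,\eff^{\rm pure}\le(1+\varepsilon)\frac{\ln(1/q)}{\ln m}.
\]
\end{prop}

By comparison, \eqref{eq:pure} and \eqref{eq:base} with $K=\ln(2m)$ give
\[
\poa^{\rm pure}(\Hm,q)\ge\Big(2+e+\frac{e\ln(2m)}{\ln(1/q)}\Big)^{-1}.
\]
In this range, marginal contribution is thus within a factor $e+o(1)$ of the best consistent valid design for pure equilibria. By \eqref{eq:mixed}, it is within a constant factor for mixed equilibria.

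\begin{proof}
Let $k=\lfloor(1-\varepsilon/3)\,m\ln m/\ln(1/q)\rfloor$. Each of $k$ agents chooses one of $m-1$ common elements or its own private element, all of value $1$. The other agents have one worthless action. The optimum is $k$.

Join two of the $k$ agents if either observes the other. This is a random graph with edge probability $1-q^2$. By Bollob\'as's theorem \cite{Boll}, its chromatic number $\chi$ is $(1+o(1))\,k\ln(1/q)/\ln k$ with probability tending to $1$. Moreover, $\Pr(|\chi-\E\chi|>u\sqrt k)\le2e^{-u^2/2}$ \cite{SS}. Since $\ln k\sim\ln m$, we have $\chi\le m-1$ except with probability $o(1/\ln m)$.

Assign the common elements according to a proper coloring. None of the $k$ agents observes another on its own element, so each has utility at least $1$ by \eqref{eq:v1}. By consistency and \eqref{eq:v2} for singletons, no action $a$ yields more than $f(a)=1$. The profile is therefore a pure equilibrium, and its efficiency is at most $(m-1)/k$. The claim follows from $1/(1-\varepsilon/3)\le1+\varepsilon/2$.
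\end{proof}

The second limit concerns the equilibrium concept.

\begin{prop}\label{prop:ce}
For all $n$, $m\ge2$, and $Q$, with $K=2\ln(8mn)$,
\[
\poa^{\rm cce}(\Hm,Q)\ge\frac1{4\,\alpha_K^*(Q)}.
\]
For fixed $q\in(0,1)$ and $m\ge3$, both $\poa^{\rm ce}(\Hm,q)$ and $\poa^{\rm cce}(\Hm,q)$ are $\Theta(1/\log n)$.
\end{prop}

The proof is in Appendix~\ref{app:ce}. A correlating device can let the agents take turns, about $\log n$ at a time, at believing that they alone cover a valuable element. Inequality \eqref{eq:flat} is what prevents independent mixing from doing the same.

\section{Conclusion}

For games with bounded action sets that are fixed before links fail independently, three nested classes of utilities behave in three different ways. At a fixed failure rate, validity loses a factor nearly linear in the number of agents, and consistency loses a logarithmic factor. Marginal contribution keeps a constant expected efficiency at the worst Nash equilibrium, however large the system.

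Several questions remain. There is a factor of $e$ between Theorem~\ref{thm:mc} and Proposition~\ref{prop:m}, and we do not know whether utilities outside the consistent valid class can avoid the factor $\log m$. It would also be useful to locate Shapley value utilities between Theorems~\ref{thm:mc} and \ref{thm:cons}, and to find efficient learning dynamics that attain the constant guarantee.

\appendix

\subsection{Proof for Corollary~\ref{cor:main}}\label{app:cor}

Part 1) follows from \eqref{eq:mixed} and \eqref{eq:base}.

For part 2), fix an integer $M>m$. Given a mixed strategy $\sigma_j$, round each probability down to a multiple of $1/M$, and let the agent be absent with the remaining probability, which is at most $m/M$. Each agent has at most $\tilde m=(M+1)^m$ such rounded strategies $\tilde\sigma_j$. Lemma~\ref{lem:uniform} uses the action sets only through their sizes. We apply it with rounded strategies in place of actions, with $c=1$, and with
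\[
g_i(\tilde\sigma,A)=\E_{\tilde x\sim\tilde\sigma}\,\Delta(\tilde x_i|\tilde x_{A\cap[i-1]}).
\]

Let $\sigma$ be a mixed equilibrium with welfare $F$. Rounding only replaces actions by absence, and every action in the support of $\sigma_i$ is a best response. Hence $g_i(\tilde\sigma,\nei)\ge(1-m/M)\,\E_\sigma z_i(x)$. Averaging \eqref{eq:fixed} over $\tilde x$, with absence as the action $\emptyset$, gives $\sum_i\phi_i(\tilde\sigma)\le\alpha_K^*(Q)F$. Now \eqref{eq:uniform} with $\lambda=0$ yields
\[
(1-m/M)(1-F)\le\alpha_K^*(Q)F+\Xi/K.
\]
Therefore
\[
\poa^{\rm mix}(\Hm,Q)\ge\frac{1-m/M-\ln(2\tilde m)/K}{1+\alpha_K^*(Q)}.
\]
Choose $M$, then $K$, then $q_0$, so that $m/M$, $\ln(2\tilde m)/K$, and $q_0^{1/K}$ are each at most $\varepsilon/3$. The claim follows from \eqref{eq:base}.

For part 3), replace $g_i(x,\nei)$ in Lemma~\ref{lem:uniform} by
\[
\hat g_i(x)=\max_{|D|\le d}g_i(x,\nei\setminus D),
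\]
and define $R_i$ from the probabilities $(1+q_{ij})/2$. These are the failure probabilities of $\nei\cap Z_{1/2}$. Given $\nei$, the set $Z_{1/2}$ avoids the maximizing $D$ with probability at least $2^{-d}$. Hence
\[
\E[\hat g_i(x)^K]\le2^d\,\E[g_i(x,\nei\cap Z_{1/2})^K]\le2^d\phi_i(x)^K.
\]
Thus $\E\,e^{\xi_i(x)}\le2^{d+1}$, and \eqref{eq:uniform} holds for all attacks at once, with $\E\,\Xi\le\ln(2^{d+1}m)$. The rest of the proof is unchanged.

For part 4), consider Lemma~\ref{lem:uniform} with $c=1$. The sequence
\[
M_t=(2m)^{-t}\sum_{x_1,\dots,x_t}\exp\Big(\sum_{i\le t}\xi_i(x)\Big),\qquad M_0=1,
\]
is a nonnegative supermartingale as $\mathcal{N}_1,\mathcal{N}_2,\dots$ are revealed. By the maximal inequality, $\max_tM_t\le2^{1/\rho}$ with probability at least $1-2^{-1/\rho}$. On this event, $\Xi_t\le t\ln(2m)+(\ln2)/\rho$ for all $t$. Since $w_1\le\rho$, \eqref{eq:abel} gives $\Xi\le\ln(4m)$. Now use \eqref{eq:mixG} with $K=4\ln(4m)$. \hfill$\blacksquare$

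\subsection{Proof for the Upper Bound in Theorem~\ref{thm:cons}}\label{app:cons}

Let $L$ be the largest integer with $2\cdot256^L\le n$, so that $L=\Theta(\log n)$. Form disjoint \emph{levels} $V_1,\dots,V_L$, where $V_\ell$ has $n_\ell=16^{L+\ell}$ agents. The remaining agents have one worthless action and utility $0$, and we ignore them. For $0\le k<L$, split each level into consecutive \emph{$k$-groups} of $2^k$ agents, so that these partitions are nested.

\emph{Patterns.} For $1\le t\le L$, a \emph{$t$-pattern} specifies the state of every link that lies inside a $(t-\ell)$-group of $V_\ell$, for some $\ell\le t$. The number of such links is at most
\[
\textstyle\sum_{\ell\le t}n_\ell2^{t-\ell}\le n_t\sum_{k\ge0}8^{-k}\le2n_t.
\]
A graph $G$ determines a $t$-pattern $G|t$. A $t$-pattern $\pi$ determines a $t'$-pattern $\pi|t'$ for each $t'<t$.

A \emph{clique} here is a set of agents who all observe one another. A $k$-group contains a clique of size $u$ with probability at most $(2^k(1-q)^{u-1})^u$. This is at most $2^{-k}$ once $(1-q)^{u-1}\le4^{-k}$. The expected clique number of a $k$-group is thus $O(k+1)$, and so it is at most $(\kappa-1)2^{k/2}$ for some constant $\kappa=\kappa(q)\ge2$.

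Call $G$ \emph{typical} if, for all $\ell$ and $k$, the clique numbers of the $k$-groups of $V_\ell$ sum to at most $\kappa n_\ell2^{-k/2}$. A level has at least $8^L$ such groups, and their clique numbers are independent and at most $2^L$. By Chebyshev's inequality, their average exceeds its mean by $1$ with probability at most $2^{-L}$. Hence $G$ is typical with probability at least $1-L^22^{-L}$.

\emph{The code.} The next lemma is a binary, list-decoded analogue of priority encoding (compare \cite{PET,Guru}). Even a small fraction of the labels in a level nearly determines a sufficiently early pattern.

\begin{lemma}\label{lem:code}
There are functions $\lab_j(G)\in\{0,1\}$ with the following property. Let $1\le d<\ell\le L$, let $A\subseteq V_\ell$ have $|A|\ge4\cdot2^{-d}n_\ell$, and let $a\in\{0,1\}^A$. Then the graphs $G$ with $\lab_j(G)=a_j$ for all $j\in A$ have fewer than $4^{d+1}$ distinct $(\ell-d)$-patterns.
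\end{lemma}

\begin{proof}
For each $j\in V_\ell$, each $t<\ell$, and each $t$-pattern $\pi$, independently draw $e_j(\pi)\in\{0,1,*\}$. Each of $0$ and $1$ has probability $2^{-(\ell-t)}/2$. Let $\lab_j(G)$ be the first entry other than $*$ in the list $e_j(G|1),\dots,e_j(G|(\ell-1))$, or $0$ if there is none.

Fix $\ell$ and $d$, and put $t=\ell-d$, $\beta=2^{-d}$, and $\nu=n_\ell$. Since $n_t=\beta^4\nu$ and $\beta\le1/2$, the number of $t$-patterns is at most $2^{2n_t}\le e^{\beta^2\nu/2}$.

Call $j\in V_\ell$ \emph{preempted} for a $t$-pattern $\pi$ if $e_j(\pi|t')\ne*$ for some $t'<t$. This has probability at most $\beta$, independently over $j$. By Hoeffding's inequality and a union bound, no $\pi$ has more than $2\beta\nu$ preempted agents, except with probability at most $e^{\beta^2\nu/2}e^{-2\beta^2\nu}\le e^{-\beta^2\nu}$. Condition on entries for all $t'<t$ that have this property.

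Say that $\pi$ \emph{fits} $(A,a)$ if $e_j(\pi)\ne1-a_j$ for every $j\in A$ that is not preempted for $\pi$. If the labels of $G$ agree with $a$ on $A$, then $G|t$ fits $(A,a)$. For $|A|\ge4\beta\nu$, a given $\pi$ fits with probability at most
\[
(1-\beta/2)^{2\beta\nu}\le e^{-\beta^2\nu},
\]
and these events are independent for distinct $\pi$. There are at most $3^\nu$ pairs $(A,a)$. The probability that some pair with $|A|\ge4\beta\nu$ has $4^{d+1}=4/\beta^2$ fitting patterns is therefore at most
\[
3^\nu\big(e^{\beta^2\nu/2}e^{-\beta^2\nu}\big)^{4/\beta^2}=(3/e^2)^\nu.
\]
Finally, $\beta^2\nu\ge4^L$ and $\nu\ge16^L$. The failure probabilities, summed over the at most $L^2$ pairs $(\ell,d)$, are less than $1$.
\end{proof}

\emph{The game.} Fix these label functions. There is a common element $s_0$ of value $1$, and there are two worthless elements $b_0,b_1$. Agent $i\in V_\ell$ has a private element $s_i$ of value $\gamma/n_\ell$, where
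\[
\gamma^{-1}=\sum_{d\ge2}8\cdot2^{-d}(7d+2\log_2\kappa+1).
\]
Note that $\gamma\in(0,1)$ depends only on $q$. The actions of $i$ are $\{s_i\}$, $\{s_0,b_0\}$, and $\{s_0,b_1\}$. An agent choosing $\{s_0,b_a\}$ is an \emph{entrant} with label $a$.

Let $E$ be a set of entrants with labels $a\in\{0,1\}^E$. Say that $(E,a)$ \emph{certifies} $i\in E$ if there is a typical graph $G'$, called a witness, in which $i$ observes all of $E\setminus\{i\}$ and $\lab_j(G')=a_j$ for all $j\in E$.

An agent choosing its private element receives that element's value. For an entrant $i\in V_\ell$ observing $A$, let $E$ be the set of entrants in $A\cup\{i\}$, with labels $a$, and put
\[
U_i(x_i,x_A)=\begin{cases}
1&\text{if }E=\{i\},\\
\gamma/n_\ell&\text{if }|E|\ge2\text{ and }(E,a)\text{ certifies }i,\\
0&\text{otherwise.}
\end{cases}
\]
This definition does not depend on the realized graph. A witness remains a witness when other agents are removed from $E$, so the utilities are consistent. Condition \eqref{eq:v1} is immediate.

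\emph{Validity.} For \eqref{eq:v2}, it suffices to show that any set $E$ of entrants receives at most $1$ in total. This is clear if $|E|\le1$. Otherwise, let $\rho_\ell$ be the fraction of $V_\ell$ that $(E,a)$ certifies. The total is $\gamma\sum_\ell\rho_\ell$. Choose one witness for each certified agent.

For $d\ge2$, call level $\ell$ \emph{$d$-dense} if $\rho_\ell\ge4\cdot2^{-d}$. Suppose that some level is $d$-dense. Let $\ell^*$ be the largest such level, and put $t=\ell^*-d$. Consider any $d$-dense level $\ell\le t$. All witnesses have labels that agree with $a$ on $E\cap V_{\ell^*}$. By Lemma~\ref{lem:code}, they have fewer than $4^{d+1}$ distinct $t$-patterns.

Take two certified agents $i,j$ in the same $(t-\ell)$-group of $V_\ell$ whose witnesses have the same $t$-pattern $\pi$. The witness of $i$ shows that $i$ observes $j$ in $\pi$, and the witness of $j$ shows the converse. So, within each group, the certified agents with pattern $\pi$ form a clique of $\pi$. Since witnesses are typical,
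\[
4\cdot2^{-d}\le\rho_\ell\le4^{d+1}\kappa\,2^{-(t-\ell)/2}.
\]
This gives $t-\ell\le6d+2\log_2\kappa$. Hence at most $7d+2\log_2\kappa+1$ levels are $d$-dense.

Every level with $\rho_\ell>0$ has a least $d\ge2$ for which it is $d$-dense, and for this $d$ we have $\rho_\ell\le8\cdot2^{-d}$. Summing over $d$ gives $\sum_\ell\rho_\ell\le\gamma^{-1}$, which proves \eqref{eq:v2}.

\emph{The equilibrium.} Suppose that the realized graph $G$ is typical, and let every agent $j$ enter with label $\lab_j(G)$. Then $G$ itself is a witness for each agent. An agent that observes no other entrant receives $1$, its highest possible utility. Any other agent of $V_\ell$ receives $\gamma/n_\ell$, and none of its actions would give more. This is a pure equilibrium of welfare $1$, while the private elements have total value $\gamma L$. Therefore
\[
\poa^{\rm pure}(\Hc,q)\le\frac1{\gamma L}+L^22^{-L}=O(1/\log n).
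\]
\hfill$\blacksquare$

\subsection{Proof for Proposition~\ref{prop:ce}}\label{app:ce}

\emph{Lower bound.} For an ordering $\omega$ of the agents, let $P_i^\omega$ be the set of predecessors of $i$. Define $\phi_i^\omega$ and $\xi_i^\omega$ as in Lemma~\ref{lem:uniform}, from $g_i^\omega(x,A)=\Delta(x_i|x_{A\cap P_i^\omega})$. Step 1 of Lemma~\ref{lem:core} applies to every ordering, so $\sum_i\phi_i^\omega(x)\le\alpha_K^*(Q)f(x)$.

Let $\Lambda$ be the maximum, over all $t$, $\omega$, and $x$, of the average of $\xi_i^\omega(x)$ over the first $t$ agents of $\omega$. For each $t$, there are at most $(mn)^t$ choices of these agents, in order, and of their actions. Markov's inequality gives, for $u>0$,
\[
\Pr\big(\Lambda>\ln(2mn)+u\big)\le\textstyle\sum_{t\ge1}e^{-ut}=1/(e^u-1).
\]
Since $\int_0^\infty\min\{1,1/(e^u-1)\}\,du=\ln4$, we get $\E\,\Lambda\le\ln(8mn)=K/2$.

Given $G$ and $x$, put $u_i=\Delta(x_i|x_\nei)$, and let $\omega$ list the agents by nonincreasing $u_i$. Note that $u_i\le g_i^\omega(x,\nei)$. Apply \eqref{eq:point} with $w=u_i$ and $\lambda=0$, and sum by parts, to get
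\[
\textstyle\sum_iu_i\le\alpha_K^*(Q)f(x)+(\Lambda/K)\sum_iu_i.
\]
By \eqref{eq:cce}, $\eff^{\rm cce}\ge(1-\Lambda/K)/(1+\alpha_K^*(Q))$ when $\Lambda<K$, and this bound is trivial otherwise. Its expectation is at least $1/(2+2\alpha_K^*(Q))\ge1/(4\alpha_K^*(Q))$. By \eqref{eq:base}, this is $\Omega(1/\log n)$ for fixed $q$ and $m$.

\emph{Upper bound.} Let $n$ be large, $k=\lfloor\ln n/(4\ln(1/q))\rfloor$, and $T=2\lceil n/k\rceil$. Each agent chooses one of two common elements of value $1$, or a private element of value $1/T$. The optimum is at least $n/T=\Omega(\log n)$. We claim that, with probability $1-o(1/n)$, the graph has three properties:
\begin{enumerate}
\item $N$ can be partitioned into $T'\le T$ nonempty classes of size at most $k$, with no link inside any class;
\item for every set $I$ with $|I|\le k$, each agent outside $I$ observes an agent whom no member of $I$ observes;
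\item any two agents, distinct or not, observe a common agent.
\end{enumerate}

For 1), insert the agents one at a time into $T$ classes of capacity $k$. At each step, at least $n/k$ classes have room. Each of these has no link to or from the new agent with probability at least $q^{2k}\ge n^{-1/2}$, independently. The process thus fails with probability at most $ne^{-\sqrt n/k}$. Property 2) fails with probability at most
\[
(n+1)^{k+1}\exp\big(-(1-q)n^{-1/4}(n-k-1)\big).
\]
Property 3) fails with probability at most $n^2(1-(1-q)^2)^{n-2}$. This proves the claim.

Given these properties, choose a class $I$ uniformly at random. Let $J\supseteq I$ be the set of agents whom no member of $I$ observes. Toss a fair coin to assign one common element to $J$ and the other to $N\setminus J$.

By 2), the agents who observe nobody in $J$ are exactly the members of $I$. By 3), every agent observes somebody outside $J$. Hence an agent that follows the assignment receives $1$ if it belongs to $I$, and $0$ otherwise. Switching to the other common element always gives $0$.

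An agent's assigned element is independent of $I$. Conditional on that element, following the assignment gives expected utility $1/T'$, which is at least the value $1/T$ of the private element. The distribution is therefore a correlated equilibrium. Its welfare is at most $2$, so $\poa^{\rm ce}(\Hm,q)=O(1/\log n)$. \hfill$\blacksquare$

\end{document}
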